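# THE PRICE OF FINITE RETAINED STATE IN HARD-ATTENTION LOOPS: NEARLY TIGHT WORK–IMBALANCE TRADE-OFFS IN THE SUBLINEAR REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A looped Transformer can carry numbers from one call to the next. Chain-of-thought (CoT) feeds back only symbols from a fixed alphabet, as do the finite-payload loops whose parity frontier was determined by Anonymous (2026). We determine what this restriction costs when computation after input encoding is sublinear. Consider a numerical loop with $m$ rows that makes $R$ calls of indexed reads on $n$ input bits. Its simulator has $L\ge2$ layers of $H$ unique hard-attention heads, no separate controller records, and input-independent randomness. Put $t\approx(n/m)^{1/(H+1)^{L-1}}$. Among finite-payload simulators with row-cost imbalance at most $\kappa$ and at most about $mR$ calls, the optimal worst-case update work is $mR\,t(1+t/\kappa)$. The optimal numbers of finite-payload row updates and of CoT tokens are both $mRt$, with no restriction on calls. These statements hold up to factors $2^{O(\sqrt{\log n})}$, provided $R$ exceeds one such factor and the cost is below $n$ by one such factor. Finite retained state therefore has a polynomial price, and balanced row costs square it. The lower bounds allow arbitrary width and precision and rest on a container lemma for hard attention.

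## 1 INTRODUCTION

Test-time computation must pass information from one step to the next. A looped Transformer passes an array of numerical *rows*. A CoT decoder passes a token. Its cached activations remain readable, but they never return to the first layer.

Anonymous (2026) compares these interfaces in a model that charges every evaluated row and every scanned slot. That paper proves mutual simulation and finds the fewest calls for parity under budgets on work, workspace, and row-cost imbalance. Its frontier assumes a *finite payload*: between calls, each row keeps only constantly many input-dependent bits. Its general loop-to-CoT compiler spends about $m(m+n)$ tokens per call. We ask two questions about these results. *What is lost by assuming a finite payload, and how far can the compiler be improved?*

**From stored bits to usable addresses.** Storing a number is cheap, since $O(\log n)$ rows or tokens hold its bits. Using the number as an address is harder. Its bits must meet in one attention query within the fixed depth of the block, and the simulator must do this for $m$ addresses at once. We show that this step determines the cost of both simulations.

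**A task that isolates addressing.** We study parity along linked lists. Each of $m$ walkers follows pointers through a shared table, and the answer is the parity of the labels visited. A numerical loop assigns one row to each walker. Its competitors may use any algorithm.

**Main findings.** Write $K=(H+1)^{L-1}$ and $t=\lceil(n/m)^{1/K}\rceil$. The following bounds match up to factors $2^{O(\sqrt{\log n})}$ in the sublinear range of Corollary 8.

1. **A simulation that shares addressing costs.** A loop with $m$ rows and $R$ calls of indexed reads has a randomized simulation using about $mRt$ one-bit row updates or binary tokens (Theorem 4). The overhead per read falls as the workspace grows.
2. **A limit on sharing.** List parity needs about $mRt$ finite-payload row updates or CoT tokens (Theorem 6). This holds even if the simulator reuses intermediate activations across many reads.
3. **A matching work–imbalance trade-off.** Among finite-payload loops with at most about $mR$ calls, the optimal update work is about $mR\,t(1+t/\kappa)$ (Theorem 7). The overhead is $t^2$ under balanced costs and falls to $t$ at $\kappa=t$.

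**Scope and limitations.** The results concern unique hard attention with fixed depth and head count. Update work excludes input encoding, so we do not separate total work including encoding. The simulations use random instruction tables. The exponent $1/K$ is very small for large architectures, and we make no prediction about trained models.

## 2 RELATED WORK

Table 1 lists the closest results. Our question differs from theirs in asking for the optimal overhead as a function of workspace and imbalance.

Table 1: Selected comparisons. Architectural assumptions vary by row.

| Paper | Comparison | Result |
|---|---|---|
| Anonymous (2026) | CoT and loops | Mutual simulation; finite-payload parity frontier |
| Li et al. (2026) | Word RAM and CoT | Polylogarithmic overhead with growing head count, continuous feedback, or a recurrent layer |
| Amiri et al. (2025) | Hard-attention CoT | Linear token bounds for sensitive tasks |
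| Barceló et al. (2026) | One-layer decoders | One step per function composition |
| Zhang (2026) | CoT and compressed loops | Conditional memory separation |
| This paper | Numerical and finite retained state | Nearly tight polynomial overhead in the sublinear regime |

**Simulation and separation.** Saunshi et al. (2025) and Xu & Sato (2025) compare loops and CoT by sequential steps. The parity separation of Anonymous (2026) comes from parallelism: the CoT generates $\Theta(n)$ tokens and the loop performs $\Theta(n)$ row updates. Our separation remains after every row update is counted. The token-only Transformer of Li et al. (2026) assembles a word using logarithmically many heads, whereas we fix the head count. Zhang (2026) uses concurrent pointer chains experimentally to test memory capacity. Our lower bounds allow the simulator more memory than the loop it simulates.

**Constructions and lower-bound tools.** The simulation combines sorting networks (Batcher, 1968), tabulation hashing (Carter & Wegman, 1979), and the use of hashing to spread parallel memory requests (Mehlhorn & Vishkin, 1984). Positional circuit compilation and partial padding come from Anonymous (2026). To control the encoder, we use the circuit representation of Hao et al. (2022), the switching lemma (Håstad, 1986), and parity encoding in the style of Andreev (1987). Our container lemma adapts the deletion procedure of Kleitman & Winston (1982) from independent sets to attention rankings.

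## 3 THE COMPUTATIONAL MODEL

The input is $x\in\{0,1\}^n$, and $n$ is sufficiently large. Logarithms are binary, and $\tilde O$ hides powers of $\log n$. Fix $L\ge2$ and $H\ge1$, and put

$$K=(H+1)^{L-1},\qquad t=\big\lceil (n/m)^{1/K}\big\rceil,\qquad b=2^{\lceil\sqrt{\log n}\rceil}.$$

The quantity $b$ is $n^{o(1)}$ and eventually exceeds every fixed power of $\log n$.

### 3.1 TWO INTERFACES WITH FINITE FEEDBACK

Each position holds a *record*. In one layer, the record $u$ of a destination determines, for each of $H$ heads, a *bank* of source positions and a strict ranking of the eligible records at those positions. The ranking incorporates scores, masks, and tie priorities. The head returns the best eligible record that is present, or a default if there is none. A positionwise map combines $u$ with the $H$ results. A head that reads one addressed position is a *gather*.

An encoder of the same kind, with fixed depth and head count, runs on $O(n)$ positions. Each *frozen* record and each initial row is a function of constantly many encoder activations. Input-independent frozen records may be added.

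**Definition 1 (The simulators).** Fix a constant $V\ge2$.

- A *finite-payload loop* applies $L$ layers to all of its $M$ rows on every call. Heads read rows and frozen records. At initialization and after each call, a row consists of input-independent metadata and one of $V$ data values.
- A *CoT decoder* applies $L$ causal layers at each generated position. The initial record depends on the position and on one of $V$ tokens. Heads read the frozen prompt cache and the numerical cache of generated positions.

Stopping and output are determined by computed records and constantly many designated frozen records. The first CoT token is determined by such frozen records too.

These are the interfaces of Anonymous (2026, Definitions 1 and 7), without separate controller records. Controllers can be fetched by an extra layer of gathers before each layer. Our lower bounds therefore also cover them, with a larger constant in place of $K$.

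The lower bounds allow arbitrary rankings, positionwise maps, width, and precision. The constructions use dot-product scores, constant width, $O(\log n)$-bit integers, and a constant-size ReLU network for each positionwise map.

### 3.2 WHAT IS CHARGED

**Definition 2 (Costs).** A *stage* is one layer of one call. If the banks of row $i$ at stage $s$ have $k_{sih}$ slots, including masked slots, its charge is $a_{si}=1+\sum_hk_{sih}$. A loop has *imbalance at most $\kappa$* if every stage satisfies

$$M\max_i a_{si}\le\kappa\sum_i a_{si}.\tag{1}$$

Its *update work* is $C=\sum_{s,i}a_{si}$. If it makes $S$ calls, it performs $U=MS$ *row updates*. We write $T$ for the number of CoT tokens.

A randomized machine is an input-independent distribution over deterministic machines with common architecture caps. Its error must be at most a fixed $\delta\in(0,1/2)$ on every input. A bar denotes expected cost on the worst input.

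**Definition 3 (The loops being simulated).** An *$(m,R)$ gather loop* is a deterministic loop of fixed architecture with $m$ rows and $R$ calls, in which every head is a gather. It may retain full $O(\log n)$-bit records. Its initial rows are input independent, and frozen record $j$ is $(x_j,j,j^2)$. Its arithmetic primitives have Boolean circuits of size polynomial in the precision.

A gather loop has imbalance one and update work $\Theta(mR)$.

## 4 SIMULATING NUMERICAL STATE WITH BITS

**Theorem 4 (Batched simulation).** *Let $1\le m,R\le n$ and $\kappa\ge1$. Every $(m,R)$ gather loop has the following randomized simulations, each with $L$ layers, $H$ heads, and error at most $1/n$ on every input.*

(i) *A loop retaining one data bit per row, with $\tilde O(mt)$ rows, $\tilde O(R)$ calls, imbalance at most $\kappa$, and update work*
$$\tilde O\big(mR\,t(1+t/\kappa)\big).$$

(ii) *A CoT decoder generating $\tilde O(mRt)$ binary tokens.*

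*Each uses a random, input-independent instruction table of $\tilde O(mRt)$ words.*

Hashing assigns the $m$ requested addresses to $O(m)$ fixed locations, which we call *ports*. A port's location supplies about $\log m$ bits of its address. The remaining bits are written as $K$ one-hot digits with $t$ entries each. One layer combines $H+1$ partial sums, so $L-1$ layers assemble the address and the last layer reads it.

Finding a digit requires a scan of length $t$. Only one row in $t$ needs that scan, but the balance condition makes every row pay for about $t/\kappa$ slots. This accounts for both terms of the work bound. Appendix A gives the proof.

## 5 A TASK THAT FORCES THE OVERHEAD

Assume from now on that

$$b^5\le R\le \frac{n}{2bm}.\tag{2}$$

Put $w=\lfloor\log(n/b^2)\rfloor$, $N=2^w$, and $k=\lfloor R/b^2\rfloor$. Then $k\ge b^3$ and $mk\le N/b$.

**Definition 5 (List parity).** A *table* has cells $0,\dots,N-1$. Cell $a$ holds a $w$-bit pointer $\pi(a)$ and a one-bit label. Each table bit is stored as the parity of $b$ input bits, its *shares*. The $(w+1)b$ shares belonging to cell $a$ occupy positions $a,a+N,a+2N,\dots$ in order. Other input bits are ignored.

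Cells $0,\dots,m-1$ are *start cells*. Walker $i$ visits $i,\pi(i),\pi^2(i),\dots$. It stops after $k$ cells, or just before following a pointer to a start cell. The answer is the parity of all labels visited by all walkers.

An $(m,R)$ gather loop with one head computes list parity by reading one share per row per call (Appendix A.3).

**Theorem 6 (Tokens and row updates).** *Under (2), every CoT decoder and every finite-payload loop computing list parity satisfy, respectively,*

$$\bar T\ge\frac{\min\{mRt,\;n\}}{b^{O(1)}},\qquad \bar U\ge\frac{\min\{mRt,\;n\}}{b^{O(1)}}.$$

**Why many reads need a joint argument.** Among $W$ positions with finite feedback, one query can take about $W^K$ values. Once $W\ge n^{1/K}$, counting the values of a single query gives no restriction on its address. We must instead show that many queries cannot use this freedom simultaneously.

Suppose a head selects a record far down its ranking. Then every better candidate is absent, and this information shortens the rankings of all other heads. Naming about $W/\tau$ such heads per layer confines every position to about $\tau^{K-1}$ possible queries. A short description thus specifies a set of about $W\tau^{K-1}$ cells containing all the reads. We call this set a *container* (Lemma 12).

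Take $W=m\tau$ with $\tau$ slightly below $t$. The container then covers a small fraction of the table, and its description has about $m$ words. It cannot contain many more than $m$ newly discovered random pointers. Completing the walks therefore takes about $k$ such windows.

## 6 WORK AND ROW-COST IMBALANCE

A simulator might avoid long scans by using more rows. It might also reserve long scans for a few input-dependent calls. The next theorem accounts for both choices.

**Theorem 7 (Work under an imbalance cap).** *Under (2), every finite-payload loop computing list parity with imbalance at most $\kappa$ satisfies*

$$\bar C\ge\frac1{b^{O(1)}}\min\left\{\frac{mR\,t(1+t/\kappa)}{\big(1+\bar S/(mR)\big)^2},\;n\right\}.$$

The constants in Theorems 6 and 7 depend only on the depth and head caps, $V$, the constants in the input and readout interface, and $\delta$. Appendices B and C contain the proofs. Combining these theorems with Theorem 4 gives the frontier.

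**Corollary 8 (The price of finite retained state).** *Let $R\ge b^5$. Consider the worst $(m,R)$ gather loop under fixed caps that admit the list-parity loop. Up to factors $b^{O(1)}$:*

(i) *If $mRt\le n/(2b)$, the fewest CoT tokens and the fewest finite-payload row updates needed to compute its answer are both $mRt$.*

(ii) *If $mR\,t(1+t/\kappa)\le n/(2b)$, the least update work among finite-payload loops with imbalance at most $\kappa$ and at most $bmR$ expected calls is*
$$mR\,t(1+t/\kappa).$$

Table 2: List parity with $L=3$, $H=1$, $m=\lceil n^{1/2}\rceil$, and $R=b^5$. Loops make at most $bmR$ expected calls. Factors $n^{o(1)}$ are omitted.

| Interface | Imbalance cap | Update work or tokens |
|---|---|---|
| Numerical loop | $1$ | $n^{1/2}$ |
| Finite-payload loop | $1$ | $n^{3/4}$ |
| Finite-payload loop | $n^{1/16}$ | $n^{11/16}$ |
| Finite-payload loop | at least $n^{1/8}$ | $n^{5/8}$ |
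| CoT | not applicable | $n^{5/8}$ |

In the parity frontier of Anonymous (2026), imbalance changes the call count by at most a factor $O(\log\log n)$. Here it changes update work polynomially. Its benefit ends at $\kappa=t$, when the cost of the rows themselves dominates. Extra work cannot replace those rows: by Theorem 6, a simulation that preserves the call count in this range needs about $mt$ of them.

## 7 DISCUSSION

In the range of Corollary 8, one numerical row update is worth about $t$ tokens, or $t(1+t/\kappa)$ units of finite-payload update work. Thus the finite-payload assumption loses a polynomial factor on some tasks. For gather loops in this range, Theorem 4 is also the limit of improvement for the loop-to-CoT compiler, up to subpolynomial factors.

Extending the token bound well beyond $n$ would meet a known obstacle. A decoder evaluates any circuit with constantly many tokens per gate, so a bound of $n^{1+\varepsilon}$ tokens for an explicit task would be a superlinear circuit lower bound. Two other questions remain open. We do not determine the optimal work when the simulator makes far more than $mR$ calls, or whether deterministic instruction tables attain the same bounds.

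## A SIMULATION PROOFS

### A.1 BATCHED READS

A *bit program* of width $M$ updates an array of $M$ bits through a fixed sequence of levels of two kinds.

- At a *gate level*, each entry becomes a specified Boolean function of two specified old entries. Copies and constants are allowed.
- At a *read level*, the array contains disjoint ports. A port has $K$ consecutive *digit blocks* of $t$ entries, and every entry has a fixed integer weight of magnitude $n^{O(1)}$. Each digit block must contain exactly one 1, its *mark*. Let $a$ be the sum of the marked weights. The mark in the last block is replaced by $x_a$, or by an arbitrary bit if $a$ is out of range. All other entries are unchanged.

A circuit of size $Z$ and depth $D$ can be evaluated in $D$ gate levels of width $O(Z)$.

We also use a standard *join*. Given $O(m)$ keys and $O(m)$ key–value pairs of $O(\log n)$ bits, a join gives each key a matching value, if one exists. Sorting the combined list, copying values along equal keys by a prefix computation, and sorting back implements it with size $\tilde O(m)$ and polylogarithmic depth.

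**Lemma 9 (Reading a batch).** *There is a random bit program of width $\tilde O(mt)$ with polylogarithmically many levels that, given any fixed list of $m$ addresses in $\{0,\dots,n-1\}$, returns the addressed input bits with probability at least $1-n^{-3}$.*

*Proof.* Since $mt^K\ge n$, every address has a unique expression

$$a=a_0t^K+\sum_{j=1}^K a_jt^{j-1},\qquad 0\le a_0<m,\quad 0\le a_j<t\ \ (j\ge1).$$

Choose all $g_j(v)$ independently and uniformly from $\{0,\dots,2m-1\}$, and put

$$\varphi(a)=a_0+\sum_{j=1}^Kg_j(a_j).$$

Distinct addresses with the same digits $a_1,\dots,a_K$ have different hash values. Any other distinct pair collides with probability at most $1/(2m)$. Hence each requested address collides with no different requested address with probability at least $1/2$.

Create one port for each $0\le y<(2K+1)m$. Give entry $v$ of its block $j$ the weight

$$vt^{j-1}-g_j(v)t^K+\mathbf 1[j=1]\,yt^K.$$

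If $\varphi(a)=y$ and the marks are $a_1,\dots,a_K$, the marked weights sum to $a$.

The program computes each hash with $\tilde O(t)$ gates of polylogarithmic depth. A join gives port $y$ one requested address with hash $y$, and gates write its one-hot digits. A port with no request uses zero digits and discards its result. After a read level, the OR of each last block gives the bit read by that port. A second join returns the resulting address–bit pairs to the requests, including duplicates.

Each request is served with probability at least $1/2$, and every returned bit is correct. With $\lceil4\log n\rceil$ independent repetitions, the failure probability is at most $mn^{-4}\le n^{-3}$. □

### A.2 EXECUTING A BIT PROGRAM

**Lemma 10 (Execution).** *A bit program of width $M$ with $D$ levels can be executed by a loop with $M$ one-bit rows, $2D$ calls, imbalance at most $\kappa$, and update work $O(MD(1+t/\kappa))$. It can also be executed by a decoder with $O(MD)$ binary tokens. Both use $L$ layers, $H$ heads, and $O(MD)$ instruction words.*

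*Proof.* **The loop.** Assign one row to each entry and two calls to each level. In the first call, each row gathers its next instruction from a frozen table, using an input-independent cursor. The instruction becomes metadata. The second call executes it.

At a gate level, layers 1 and 2 gather the operands. A constant-size ReLU network evaluates the truth table contained in the instruction.

At a read level, each port row starts with a scratch sum equal to its weight. In layer $\ell<L$, the marked row of block $j$ is *active* if $(H+1)^\ell$ divides $j$. Its head $h\in\{1,\dots,H\}$ scans block $j-h(H+1)^{\ell-1}$, scoring each row by its bit. The head selects that block's mark, and the active row adds the selected scratch sum to its own. Idle heads read a frozen zero record.

By induction, after layer $\ell$ an active row in block $j$ holds the total marked weight of blocks

$$j-(H+1)^\ell+1,\dots,j.$$

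After layer $L-1$, the mark in block $K$ therefore holds $a$. Layer $L$ gathers $x_a$, giving position $p$ the score $2ap-p^2$. The positionwise map then stores the result and clears all scratch fields. Selecting among these operations requires only constant-size ReLU gates on bounded integers.

**Balance.** In the first $L-1$ layers of a read level, pad every bank with masked slots to length at least $\lceil t/\kappa\rceil$. Row charges then lie between $1+H\lceil t/\kappa\rceil$ and $1+Ht$, which proves (1). At most $M/t$ rows are active, so the layer costs $O(M(1+t/\kappa))$. All other stages use only gathers and have equal row charges.

**The decoder.** Store instructions in positional embeddings, and allot two positions to each entry of each level. The first position gathers operand tokens and emits the gate's value, which becomes the token at the second position. At a gate level, the second position simply repeats its token.

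At a read level, the first position copies the old entry. The second position performs the row computation above and emits the updated entry. Every scanned digit block precedes the scanning block, so all accesses are causal. In both cases, the updated entry is the token following the second position, and later gathers can address it. A final gate emits the answer. □

*Proof of Theorem 4.* Keep the gather loop's rows in binary. Each of its $O(R)$ stages needs polylogarithmically many gates per row for addresses and positionwise maps, constantly many joins for reads from rows, and constantly many applications of Lemma 9 for reads from the input. The remaining fields of a frozen record are computed from its address.

Reusing the array gives width $\tilde O(mt)$ and $\tilde O(R)$ levels. Until the first failure, all requested addresses depend only on $x$. The total failure probability is thus $O(Rn^{-3})\le1/n$. Apply Lemma 10. □

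### A.3 THE NUMERICAL LOOP FOR LIST PARITY

Row $i$ stores its current cell $a$, initially $i$. It also stores a pointer accumulator $a'$, a share parity, a label parity, a flag showing whether it is still walking, and counters. Each call gathers the next share, at address $a$ plus a cursor that advances by $N$.

After $b$ calls, the row knows one table bit $z$. For a pointer bit it sets $a'\leftarrow2a'+z$. For the label it adds $z$ to the label parity, provided its flag is set. After $(w+1)b$ calls, it clears the flag if $a'<m$, sets $a\leftarrow a'$, and resets the accumulator and cursor.

After $k$ cells, pairwise gathers combine the label parities. All updates use constantly many integer additions, comparisons, and bounded gates, so they have a constant-size ReLU implementation. The number of calls is $k(w+1)b+O(\log n)\le R$.

## B CONTAINERS FOR HARD ATTENTION

Fix a deterministic simulator, and tag each record with its position, layer, and call. We only need runs with at most $n$ row updates or tokens.

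### B.1 REDUCING FROZEN ACCESS TO CELL QUERIES

There is a set $\mathcal U$ of $n^{O(1)}$ records containing every record of every such run, regardless of precision. Indeed, the encoder starts with $O(n)$ possible records. Each new record is determined by constantly many earlier ones, so a fixed number of layers gives polynomially many possibilities. The simulator starts its calls or generated positions with $O(nV)$ possible records in total, and the same argument applies. We include in $\mathcal U$ all records obtained by these formal combinations.

For $u\in\mathcal U$ and a head $h$, the *probe* $P_{u,h}(x)$ is the best frozen record present and eligible for that head, or a default. Initial rows and designated frozen records also count as probes.

A *layout* chooses one share of each table bit and fixes its other $b-1$ shares. A layout and a table determine an input, with ignored bits set to zero.

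**Lemma 11 (Local probes).** *There is $J=b^{O(1)}$ such that, for a $1-o(1)$ fraction of layouts, every probe takes at most $J$ values and depends on at most $J$ cells of the table.*

*Proof.* A head selects record $v$ exactly when $v$ is present and eligible and every better eligible record is absent. There are polynomially many possible records. Induction over encoder layers therefore gives a constant-depth, polynomial-size AND/OR circuit for each event $[P=v]$, where $P$ is a probe.

We use the switching lemma in its decision-tree form. If each variable is left free independently with probability $p$ and otherwise fixed uniformly, then a width-$d$ DNF or CNF has decision-tree depth at least $e$ with probability at most $(5pd)^e$.

Apply it layer by layer with $e=O(\log n)$. At a total rate $p_1=(\log n)^{-O(1)}$, all our circuits become decision trees of depth $O(\log n)$, except with probability $o(1)$. Restrict once more at rate $b^{-1/2}$. A given event now has depth at least $e$ with probability at most $b^{-e/3}$. By a union bound, all events have depth below some $e=O(\sqrt{\log n})$, except with probability $o(1)$.

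Each nonempty event $[P=v]$ then occupies at least a $2^{-e}$ fraction of the remaining cube, so $P$ has at most $2^e$ values. Each such event depends on at most $2^e$ variables, so $P$ depends on at most $J=4^e$ variables.

Since $bp_1b^{-1/2}=\omega(\log n)$, every table bit retains a free share with probability $1-o(1)$. Condition on this event, choose one free share of each table bit uniformly, and fix the others uniformly. By symmetry, the result is a uniform layout. Further fixing preserves both bounds on $P$. □

Call such a layout *good*. Given a good layout, a query algorithm can follow the simulator exactly. To *open* a cell is to learn its pointer and label. At stage 0, the algorithm opens the cells supporting the initial rows and designated frozen records. At each later stage, it knows the preceding records and opens the cells supporting their probes. It can then compute all winners and new records. For CoT, a stage means one layer at one position.

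We will use two properties. The cells opened at a stage are determined before that stage begins. A run with $X$ row updates or tokens opens at most $b^{O(1)}X$ cells.

### B.2 THE CONTAINER LEMMA

A *window of size $W$* is either one call of a loop with $W$ rows, or $W$ consecutive generated CoT positions. A window may be cut short by stopping.

**Lemma 12 (Containers).** *Fix a good layout, the location of a window of size $W$, and, for CoT, all earlier generated records. For a constant $c$, the following hold.*

(i) *For every integer $\tau\ge1$, there is a family of at most $n^{cW/\tau}$ sets, each containing at most $b^cW\tau^{K-1}$ cells. In every execution, one of these sets contains all cells opened in the window.*

(ii) *For every integer $Q\ge1$, there is a single set of at most $b^cWQ^{K-1}$ cells with the following property. It contains all cells opened in any execution of the window whose banks each include at most $Q$ of the window's positions.*

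*Proof.* For (i), we construct lists $Y_i^\ell$ of at most $r_\ell$ candidates for the record at position $i$ after layer $\ell$. The lists will be determined by a short *fingerprint* of the execution. Finite feedback gives input-independent initial lists with $r_0=V$.

Suppose the lists for layer $\ell-1$ are known, and write $r=r_{\ell-1}$. Let $A$ be the set of records actually computed in the window at that layer. Start with $Z=\bigcup_iY_i^{\ell-1}$, so that $A\subseteq Z$ and $|Z|\le Wr$. Repeat the following step for as long as possible:

> Find $u\in A$ and a head $h$ such that $Z$ contains at least $\tau r$ records eligible for $(u,h)$, and none of the best $\tau r$ lies in $A$. Append $(u,h)$ to the fingerprint, and delete those $\tau r$ records from $Z$.

The inclusion $A\subseteq Z$ is preserved, and there are at most $W/\tau$ steps. The recorded pairs determine the final $Z$, because each pair specifies its own ranking.

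Now consider any $u\in A$ and head $h$. If its winner is a record of the window, that winner is the best eligible member of $A$. Since no deletion step applies, the winner is among the best $\tau r$ eligible members of $Z$. Otherwise, the outcome is determined by $P_{u,h}$ and the fixed earlier records, so it has at most $J$ possibilities.

Put $z=2J\tau$. Each head has at most $\tau r+J\le zr$ possible outcomes. Form $Y_i^\ell$ by applying the positionwise map to every $u\in Y_i^{\ell-1}$ and every choice of these outcomes. This list contains the actual record, and we may take

$$r_\ell=r_{\ell-1}(zr_{\ell-1})^H.$$

Thus $zr_\ell=(zr_{\ell-1})^{H+1}$, and

$$r_{L-1}=V^Kz^{K-1}=b^{O(1)}\tau^{K-1}.$$

Every probe in the window is made by a record from layers $0,\dots,L-1$. Take the container to be the union of the supports of all probes made by listed records. Its size is at most $LHJ\,Wr_{L-1}$. The number of fingerprints is at most

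$$(H|\mathcal U|+1)^{(L-1)W/\tau}=n^{O(W/\tau)}.$$

For (ii), make no deletions. When passing to the next layer, ignore every candidate $u$ that has a bank with more than $Q$ window positions. Each remaining head has at most $Qr+J$ possible outcomes. The same recurrence holds with $Q$ in place of $\tau$, and no fingerprint is needed. □

For a loop, these containers depend on the call number but not on the preceding execution. They can therefore be chosen in advance for several consecutive calls.

## C LOWER BOUNDS FOR TOKENS, ROW UPDATES, AND WORK

### C.1 PROGRESS ALONG RANDOM LISTS

Draw $\pi$ as a uniform permutation and draw the labels independently and uniformly. Consider a deterministic algorithm that opens cells in $n^{O(1)}$ stages.

Say that it has a *$G$-interval cover* if two conditions hold. First, the information available before each stage $s$ determines a family $\mathcal C_s$ of at most $2^{mb}$ sets, each of size at most $N/256$. Second, every run can be partitioned into at most $G$ intervals of stages so that the cells opened in an interval starting at $s$ lie in one member of $\mathcal C_s$. The partition may depend on the entire run.

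**Lemma 13 (Progress).** *The algorithm computes list parity with probability at most $1/2+o(1)$ in either of the following cases.*

(i) *It always opens fewer than $mk/2$ cells.*

(ii) *It always opens at most $N/256$ cells and has a $G$-interval cover with $G\le k/b^2$.*

*Proof.* **The walks.** No cell is visited twice. From a visited cell, following $\pi^{-1}$ to the first start cell identifies both the walker and the step. A given walker stops early with probability at most $km/(N-k)\le2/b$. By Markov's inequality, at least $mk/2$ cells are visited with probability $1-o(1)$.

If a visited cell remains unopened, its label makes the answer uniform conditional on $\pi$ and everything opened. This proves (i). For (ii), it suffices to show that a visited cell remains unopened with probability $1-o(1)$.

Open cells one at a time. A walker's *frontier* is the first unopened cell of its walk, if there is one. The opened cells determine all frontiers. Call the opening of a frontier an *advance*. If $E$ is the set already opened, the next pointer revealed is uniform over the $N-|E|\ge N/2$ values outside $\pi(E)$.

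**Few advances per interval.** Fix a stage $s$, the history before it, and $Y\in\mathcal C_s$. Let $E_s$ be the set opened before $s$. Call a subsequent advance a *hit* if its pointer lies in $Y\cup E_s$. This set has size at most $N/128$, so each advance is a hit with conditional probability at most $1/64$.

Put $q=2mb$. The probability that the next $q$ advances occur and include at least $q/2$ hits is at most

$$2^q\,64^{-q/2}=2^{-4mb}.$$

A union bound over $2^{mb}$ sets and $n^{O(1)}$ stages shows that, with probability $1-o(1)$, this happens for no pair $(s,Y)$.

Now take an interval starting at $s$ and covered by $Y$. If a walker advances at cell $f$ and advances again within the interval, then $\pi(f)$ is open by the interval's end. Hence $\pi(f)\in Y\cup E_s$. All but at most $m$ advances in the interval are therefore hits. As $q-m\ge q/2$, with probability $1-o(1)$ every interval has fewer than $q$ advances. The whole run then has fewer than $qG\le2mk/b$ advances.

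**Little progress per advance.** Define progress as the total length of the opened prefixes of the walks. Only advances change it. For $v\notin\pi(E)$, let $\lambda(v)$ count the initial cells of $v,\pi(v),\dots$ that lie in $E$. These sequences are disjoint, since $\pi$ is injective and no starting value has a predecessor in $E$. Thus $\sum_v\lambda(v)\le|E|$.

An advance at $f$ adds at most $1+\lambda(\pi(f))$ to progress. Its conditional expectation is at most

$$1+\frac{|E|}{N-|E|}\le2.$$

The first $\lceil2mk/b\rceil$ advances therefore produce expected progress $O(mk/b)$. By Markov's inequality, they produce less than $mk/2$ with probability $1-o(1)$. Together with the two earlier high-probability events, this leaves a visited cell unopened. □

### C.2 FIXING THE RANDOMNESS AND THE BUDGETS

Put $\varepsilon=(1/2-\delta)/4$. Each claimed bound involves at most two resources. Give each a hard budget equal to $1/\varepsilon$ times its worst-case expectation, and denote these budgets by $T_0,U_0,C_0,S_0$ as appropriate. Let $X$ be $T_0$, $U_0$, or $C_0$, according to the bound being proved. We may assume $X\le n$.

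Choose the deterministic machine, the layout, and the table independently. By Markov's inequality, the run is correct and within budget with probability at least $1/2+2\varepsilon$. Lemma 11 lets us fix a machine and a good layout for which this probability, over the table alone, is at least $1/2+\varepsilon$.

Use the query algorithm of Appendix B.1, stopping before any stage that would exceed a budget. The preceding records determine whether this would happen. A loop with $M>X$ cannot afford a call, and its answer without a call depends on only $b^{O(1)}$ cells fixed in advance, those supporting its designated readout records. This is a one-interval cover, which Lemma 13(ii) rules out. Hence $M\le X$.

After enlarging $c$, the algorithm opens at most $b^cX$ cells. If $b^cX>N/256$, then $X\ge n/b^{O(1)}$ and the claimed bound holds. Assume otherwise, and put

$$\tau=\lfloor t/b^{c+3}\rfloor.$$

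If $\tau=0$, then $t=b^{O(1)}$. Lemma 13(i) gives $b^cX\ge mk/2$, which again proves the claim. We may therefore assume $\tau\ge1$. Then $\tau=t/b^{O(1)}$. Since $mt^K\le2^Kn$ and $n<2b^2N$, we also have

$$2b^cm\tau^K\le N/256.\tag{3}$$

By Lemma 13(ii), every $G$-interval cover of this algorithm satisfies

$$G>k/b^2\ge b.\tag{4}$$

In each cover below, we include in $\mathcal C_s$ the set of cells that stage $s$ will open. Any single stage, including stage 0, is then a permitted interval.

### C.3 TOKENS AND ROW UPDATES

*Proof of Theorem 6.* Divide a CoT run into windows of $m\tau$ positions. Lemma 12(i) gives at most $n^{cm}$ containers per window, and $n^{cm}+1\le2^{mb}$. By (3), each container has size at most $N/256$. Thus there is a cover with

$$G\le T_0/(m\tau)+2.$$

Equation (4) gives $T_0=\Omega(mk\tau/b^2)=mRt/b^{O(1)}$.

For a loop with $M\le m\tau$, use intervals of $\lfloor m\tau/M\rfloor$ calls. Take unions of one container from each call. An interval has at most $m\tau$ row updates, so the same bounds on number and size apply. This gives $G\le2U_0/(m\tau)+2$.

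For $M>m\tau$, use single stages. This gives $G\le LU_0/(m\tau)+1$. In either case, (4) implies $U_0\ge mRt/b^{O(1)}$. □

### C.4 WORK UNDER AN IMBALANCE CAP

*Proof of Theorem 7.* Put

$$g=\max\left\{1,\left\lceil\frac{b^3S_0}{mk}\right\rceil\right\},\qquad B=m\tau(1+\tau/\kappa).$$

Divide the calls into consecutive *groups* of $g$, with the last group possibly shorter. There are at most $mk/b^3+1$ groups.

For each group, let $Q$ be the largest number of distinct mutable rows in any bank used by that group, or 1 if that number is zero. Then $1\le Q\le n$. Assign the group the *load*

$$gM(1+Q/\kappa).$$

A stage attaining $Q$ has work at least $M$, and at least $MQ/\kappa$ by (1). The total load is therefore at most $2gC_0$.

**The partition.** Call a group *heavy* if its load exceeds $B$. Split each heavy group into its at most $gL$ stages. Pack the other groups into consecutive intervals. Close an interval when it contains $m$ groups, when its load exceeds $B$, when the next group is heavy, or when the run ends.

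Every packed interval has at most $m$ groups and load at most $2B$. There are at most $2gC_0/B$ heavy groups, and at most that many intervals are closed because of their load. The number of intervals is consequently

$$G\le\frac{k}{b^3}+3+O\!\left(\frac{g^2C_0}{B}\right).\tag{5}$$

**The containers.** At each group boundary, enumerate all sequences of at most $m$ values of $Q$ with total load at most $2B$. There are at most $(n+1)^m$ sequences. For every call in a group with $Q<\tau$, take the single container of Lemma 12(ii). For every call in a group with $Q\ge\tau$, choose a container from Lemma 12(i). Put all the resulting unions in the family for that boundary. This family is fixed in advance and covers every packed interval that starts there.

Groups with $Q\ge\tau$ contain at most $2B/(1+\tau/\kappa)=2m\tau$ row updates in total. Including the single-stage set, the family therefore has at most

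$$(n+1)^mn^{2cm}+1\le2^{mb}$$

members.

Because $K\ge2$, the function $y\mapsto y^{K-1}/(1+y/\kappa)$ is increasing. Whether $Q<\tau$ or $Q\ge\tau$, a call contributes at most

$$b^cM\min\{Q,\tau\}^{K-1}\le b^c\,M(1+Q/\kappa)\,\frac{\tau^{K-1}}{1+\tau/\kappa}$$

cells to a union. Summing over load at most $2B$ bounds the union by $2b^cm\tau^K$, which is at most $N/256$ by (3). We have constructed a $G$-interval cover.

**The bound.** Comparing (4) and (5) gives

$$C_0=\Omega\!\left(\frac{kB}{g^2b^2}\right).$$

Finally, $k=\Theta(R/b^2)$, $B\ge mt(1+t/\kappa)/b^{O(1)}$, and $g\le b^{O(1)}\big(1+\bar S/(mR)\big)$. Substituting these estimates and $\bar C=\varepsilon C_0$ proves the theorem. □
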